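# Finding the weight-robust images of a multiobjective discrete optimization problem with two rounds of Tchebychev scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tchebychev weight space decomposition, the size of a component measures how insensitive a nondominated image is to the choice of weights. Call an image ε-robust if it is the only nondominated optimum for at least a fraction ε of the weights. We ask how many calls to a scalarization oracle a deterministic algorithm needs to be certain that it has seen every ε-robust image. The number p of objectives is fixed. If all weights are chosen in advance, the answer is $\Theta(\varepsilon^{-1}\log^{p-2}(1/\varepsilon))$. For three objectives, a second round reduces this to $O(1/\varepsilon)$, which is optimal. For every p, two rounds with $O(\varepsilon^{-1}(\log\log(1/\varepsilon))^{p-2})$ calls suffice. From five objectives on, a power of the iterated logarithm is unavoidable, whatever the number of rounds. All bounds are independent of the size of the nondominated set.

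*Key words:* multiobjective optimization, Tchebychev scalarization, weight space decomposition, oracle complexity, ε-nets

## 1. Introduction

A multiobjective discrete optimization problem (MODO) can have far more nondominated (ND) images than a decision maker can inspect, and finding each one costs an integer program. The weight space decomposition (WSD) suggests which images deserve attention. It assigns to each image the weights for which that image is optimal, so an image with a large component is a good choice for many preferences.

Perini et al. (2022) show how to compute the WSD of the weighted Tchebychev function for three objectives, including the areas of its components. Their exact areas require the whole ND set. They also bound the areas during enumeration and compare policies for choosing the next subproblem. These bounds concern images that have already been discovered. This leaves a natural question: *how many subproblems must be solved to be certain that no image with a large component has been missed?*

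Call an image *ε-robust* if it is the only ND optimum for at least a fraction ε of the weights. There are at most $1/\varepsilon$ such images. For deterministic algorithms, a fixed number p of objectives, and oracle access to the Tchebychev scalarization, we prove the following.

1. The shortest fixed list of weights that finds all ε-robust images of every instance has length $\Theta(\varepsilon^{-1}\log^{p-2}(1/\varepsilon))$. The usual simplex lattice needs $\Omega(\varepsilon^{-(p-1)})$ weights.
2. For three objectives, two rounds with $O(1/\varepsilon)$ calls suffice, and this order is optimal.
3. For every p, two rounds with $O(\varepsilon^{-1}(\log\log(1/\varepsilon))^{p-2})$ calls suffice.
4. For $p\ge5$, every algorithm needs $\varepsilon^{-1}(\log\log(1/\varepsilon))^{\lfloor (p-3)/2\rfloor-o(1)}$ calls in the worst case. This remains true if it may also call the box oracle of criterion space search.

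Our algorithms return a set of ND images that contains all ε-robust ones. They do not compute the areas of the components.

Section 1.1 reviews earlier work, and Section 2 fixes the model. Section 3 treats fixed lists, Section 4 gives the two-round algorithm, and Section 5 gives the lower bounds. Section 6 states what remains open. The Appendix contains the construction for five or more objectives.

### 1.1. Related Work

**Weight space approaches.** Helfrich et al. (2023) establish the geometry of the Tchebychev WSD, including star-shapedness of its components. Bozkurt et al. (2010) and Karakaya and Köksalan (2021) use these components to evaluate a given set of images. The share of weights that favor an alternative also appears as the acceptability index of Lahdelma et al. (1998). In these evaluations the alternatives are known. Enumerating them requires a number of subproblems that grows with the ND set, linearly in the case of three objectives (Dächert and Klamroth 2015).

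**Choosing weights.** Random Tchebychev weights go back to Steuer and Choo (1983). By a union bound, $\lceil\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ uniform weights find all ε-robust images with probability at least one half. Our two-round bounds are asymptotically smaller and hold with certainty. The common deterministic choice is the simplex lattice (Das and Dennis 1998). Kalavadia et al. (2026) select Tchebychev weights adaptively to bound the error in the optimal value. A small error in value does not ensure that any particular image is found. We know of no earlier study of the question posed here.

**Hitting staircases.** Bukh et al. (2011) determine how many points are needed to hit all large stair-convex subsets of the cube. Our result on fixed lists transfers their theorem to the weight set. The new ingredient for two rounds is that the optimal values order the components that may still be hidden, and this order prevents them from crossing. The packing step in Lemma 4 is similar in spirit to the analysis of staircase tilings by Dumitrescu and Tóth (2015). The Appendix uses the averaging argument of Bukh et al. and an encoding of dyadic boxes by orthants, as in Pach and Tardos (2013).

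## 2. Preliminaries

Let $p\ge2$ and $d=p-1$. Implied constants depend only on p, asymptotic statements refer to $\varepsilon\to0$, and $\log$ has base two. We write $x\leqq x'$ and $x<x'$ for the weak and strict componentwise orders, and $[x,x']$ for the box between two points.

**Assumption 1.** *The image set $Y\subset\mathbb R^p_>$ is finite and nonempty, and the reference point is the origin.*

Every finite set of positive rational vectors is, after scaling, the image set of a MODO with integer data. Let $Y_N$ be the set of ND images and $\|y\|^\lambda=\max_i\lambda_iy_i$. Let Λ be the set of nonnegative weights with unit sum, and let μ be the uniform probability measure on Λ. We identify a nonzero weight with its positive multiples.

In the coordinates $u_j=\lambda_j/\lambda_i$, $j\ne i$, the measure μ has density
$$d!\,\Big(1+\sum_j u_j\Big)^{-p}.\tag{1}$$
On $[1,2]^d$ this is at least $\gamma:=d!/(2d+1)^p$.

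The component $\Lambda(y)$ consists of the weights for which y minimizes $\|\cdot\|^\lambda$ over Y.

**Definition 1.** The *exclusive component* of $y\in Y_N$ is
$$\Lambda^*(y)=\{\lambda\in\Lambda:\|y\|^\lambda<\|y'\|^\lambda\text{ for all }y'\in Y_N\setminus\{y\}\}.$$
The image y is *ε-robust* if $\mu(\Lambda^*(y))\ge\varepsilon$.

If no two ND images agree in an objective, then $\Lambda(y)$ and $\Lambda^*(y)$ have equal measure. In general, overlaps must be discounted for any bound to exist. For example, the n images $(K,t,n+1-t)$, $t=1,\dots,n$, all have $\mu(\Lambda(y))$ close to one when K is large. Our results allow such ties.

**Definition 2.** A *call* at $\lambda\in\Lambda$ returns some $y\in Y_N$ with $\lambda\in\Lambda(y)$. An algorithm is deterministic and sees the instance only through calls. It is *correct* if, for every instance and all valid answers, each ε-robust image is returned by some call. A *round* is a set of calls chosen before any of them is answered.

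Let $Q_p(\varepsilon)$ be the least worst-case number of calls of a correct algorithm. Let $W_p(\varepsilon)$ be the same quantity for algorithms with one round.

We use two known facts. The first is a classical property of Halton–Hammersley sets. The second is shown in the proof of Proposition 1.5 of Bukh et al. Both are immediate for $d=1$.

**Theorem 1 (see Bukh et al. 2011, Section 2).**

*(a) For $0<\delta\le1$, some set of $O(1/\delta)$ points in $[0,1]^d$ meets every box in $[0,1]^d$ of volume at least δ. We call such a set a δ-net.*

*(b) For $n\ge2$, every set of at most n points is avoided by a finite union of closed boxes in $[0,1]^d$ that have a common upper corner and cover volume $\Omega(n^{-1}\log^{d-1}n)$.*

### 2.1. Components as Staircases

**Definition 3.** A *staircase* is a nonempty measurable set $P\subseteq[0,1]^d$ with a *corner* $a=a(P)$ such that $a\leqq x$ and $[a,x]\subseteq P$ for all $x\in P$.

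For an objective i and an integer $s\ge0$, the *chart* $(i,s)$ assigns to $x\in[0,1]^d$ the weight $\lambda(x)$ given by
$$\lambda_i(x)=1,\qquad \lambda_j(x)=2^s(1-x_j)\quad(j\ne i).$$
Here the coordinates of x are indexed by the objectives other than i. A call at x reveals its *level* $g(x)=-\min_{y\in Y}\|y\|^{\lambda(x)}$. Define
$$P_{i,s}(y)=\{x:\lambda(x)\in\Lambda^*(y),\ \|y\|^{\lambda(x)}=y_i\},\qquad \varepsilon_s=\frac{2^{s/2}\varepsilon}{2^{p+2}\,p!}.$$

**Lemma 1.** *(a) If $P=P_{i,s}(y)$ is nonempty, then it is a staircase, and $g(q)\ge-y_i$ for all $q\geqq a(P)$. If $q\leqq x$ for some $x\in P$ and a call at q does not return y, then $g(q)<-y_i$.*

*(b) If y is ε-robust, then $\operatorname{vol}P_{i,s}(y)\ge\varepsilon_s$ for some chart.*

*Proof.* (a) The equation $\|y\|^{\lambda(x)}=y_i$ holds exactly when $x\geqq a$, where $a_j=\max\{0,1-2^{-s}y_i/y_j\}$. This gives $g(q)\ge-y_i$ for $q\geqq a$. The value $\|y'\|^{\lambda(x)}$ of any image is nonincreasing in x. Hence, if $q\leqq x\in P$, every ND image other than y has value greater than $y_i$ at q. This proves both the staircase property and the last assertion.

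(b) For some i, the weights in $\Lambda^*(y)$ with $\|y\|^\lambda=\lambda_iy_i$ have measure at least $\varepsilon/p$. The density (1) is at most $d!\,2^{p-sp}$ on $[0,2^s]^d\setminus[0,2^{s-1}]^d$ for $s\ge1$, and on $[0,1]^d$ for $s=0$. Chart $(i,s)$ maps the unit cube onto $[0,2^s]^d$. Therefore
$$\frac\varepsilon p\le d!\,2^p\sum_{s\ge0}2^{-s}\operatorname{vol}P_{i,s}(y).$$
Since $\sum_s2^{-s/2}<4$, these volumes cannot all be smaller than the corresponding $\varepsilon_s$. □

Call a chart *active* if $\varepsilon_s\le1$. It suffices to hit, in every active chart, all staircases $P_{i,s}(y)$ of volume at least $\varepsilon_s$. The sum of $1/\varepsilon_s$ over all charts is $O(1/\varepsilon)$.

## 3. Fixed Lists of Weights

A staircase that a list leaves empty can be occupied by an image that the list misses.

**Lemma 2.** *Let $\mathcal W\subset\Lambda$ be finite. Let $P\subseteq[1,2]^d$ be a nonempty finite union of closed boxes with common upper corner b, such that $(u,1)\notin\mathcal W$ for all $u\in P$. Then some instance has an ND image z that is optimal for no weight in $\mathcal W$ and satisfies $\mu(\Lambda^*(z))\ge\gamma\operatorname{vol}P$.*

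*Proof.* Put $z=(1/b_1,\dots,1/b_d,1)$, so that $\|z\|^{(u,1)}=1$ for $u\in P$. For $\lambda\in\mathcal W$, let $\theta=\|z\|^\lambda$. Define $y^\lambda_j=\theta/\lambda_j$ if $\lambda_j>0$, and $y^\lambda_j=2$ otherwise.

We claim that $\|y^\lambda\|^{(u,1)}>1$ for all $u\in P$. This is clear if λ has a zero entry. Otherwise, failure means that $\theta\le\lambda_p$ and $u_j\le\lambda_j/\theta$ for all $j\le d$. By definition, $\theta\ge\lambda_p$ and $\theta\ge\lambda_j/b_j$. Thus $(\lambda_j/\lambda_p)_{j\le d}\in[u,b]\subseteq P$, contrary to the hypothesis.

Since P is compact, the claim also holds for $(1-\eta)y^\lambda$ when $\eta>0$ is small. This image is strictly better than z at λ. Let Y consist of z and these images. Then z is the unique optimum at $(u,1)$ for every $u\in P$. All comparisons are strict and hold on compact sets, so they survive a small perturbation to rational data. □

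**Theorem 2.** *For fixed $p\ge2$, $W_p(\varepsilon)=\Theta(\varepsilon^{-1}\log^{p-2}(1/\varepsilon))$.*

*Proof.* A staircase with corner a that avoids a δ-net lies in $\{x\geqq a:\prod_j(x_j-a_j)<\delta\}$. Its volume is therefore at most $\delta\sum_{j=0}^{d-1}\ln^j(1/\delta)/j!$. In each active chart, use a δ-net with $\delta=\varepsilon_s/(C\log^{d-1}(1/\varepsilon))$ for a large constant C. Lemma 1 gives the upper bound.

Conversely, consider a correct list of at most n weights, where $n\ge2$. Theorem 1(b), translated to $[1,2]^d$, and Lemma 2 give $\varepsilon=\Omega(n^{-1}\log^{d-1}n)$. This is the lower bound. □

**Example 1.** The simplex lattice $\{\lambda\in\Lambda:H\lambda\in\mathbb Z^p\}$ has $\Theta(H^{p-1})$ weights, and none satisfies $1<\lambda_1/\lambda_p<1+1/H$. Apply Lemma 2 to the box $[1+\frac1{3H},1+\frac2{3H}]\times[1,2]^{d-1}$. The lattice misses an $\Omega(1/H)$-robust image, so it needs $\Omega(\varepsilon^{-(p-1)})$ weights to be correct. □

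## 4. A Two-Round Algorithm

Fix a chart and $\delta=2^{-\ell}$, where $\ell\ge2$ is an integer. The first round calls the oracle on a δ-net S.

**Definition 4.** A staircase P is *admissible with level c* if

- $g(q)\ge c$ for every $q\in S$ with $q\geqq a(P)$, and
- $g(q)<c$ for every $q\in S$ with $q\leqq x$ for some $x\in P$.

By Lemma 1(a), the staircase of an image missed in the first round is admissible. Two admissible staircases need not belong to a common instance. They still constrain each other, because both agree with the observed levels.

**Lemma 3.** *Let P and P′ be admissible with levels $c\le c'$. If $x\in P$ and $a(P')\leqq x$, then $\operatorname{vol}[a(P'),x]<\delta$.*

*Proof.* Otherwise the box contains some $q\in S$, and then $c'\le g(q)<c$. □

A *pattern* is a triple $(\sigma,h^+,h^-)$ of nonnegative vectors, where the entries of σ are powers of two not exceeding one. A staircase with corner a *carries* the pattern if it contains $a+\sigma$, $a+h^+$ and $a+h^-$. We think of σ as a small box and of $h^\pm$ as two long arms.

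Divide $[0,1)^d$ into the cells $\prod_j[i_j\sigma_j,(i_j+1)\sigma_j)$. A cell is *marked* for the pattern if it contains the corner of an admissible staircase that carries the pattern. The upper vertex of the cell lies in $[a,a+\sigma]$, so it hits every such staircase.

---

**Algorithm 1** Two-Round Search for Robust Images

**Require:** Threshold ε and a scalarization oracle.
**Ensure:** A subset of $Y_N$ containing every ε-robust image.

1. For each active chart, choose δ as in the proof of Theorem 3.
2. *(Round one)* In each active chart, call the oracle on a δ-net and record the levels.
3. In each active chart, find the marked cells for the patterns of Section 4.1 (if $p=3$) or Section 4.2 (if $p\ge4$).
4. *(Round two)* Call the oracle at the upper vertex of every marked cell.
5. **Return** all images found.

---

We must show that every large admissible staircase carries a listed pattern, and that few cells are marked. For $k\in\mathbb N_0^d$, write $|k|=\sum_jk_j$ and $2^{-k}=(2^{-k_j})_j$. The *types* of a staircase P with corner a form the set $T(P)=\{k:a+2^{-k}\in P\}$. If P is admissible, then
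$$\operatorname{vol}P\le\sum_{k\in T(P)}2^{-|k|},\qquad |k|\ge\ell\ \text{ for all }k\in T(P).\tag{2}$$
For the first inequality, note that each $x\in P$ with $x>a$ lies in $[a+2^{-k},a+2\cdot2^{-k}]$ for some $k\in T(P)$. The second follows from Lemma 3 with $P'=P$.

### 4.1. Three Objectives

Let $d=2$. For every integer $m\ge2$ and all powers of two $w,t\le2^{-m}$ with $wt=2^{-\lfloor m/2\rfloor}\delta$, use the pattern
$$\sigma=(w,t),\qquad h^+=(2^mw,0),\qquad h^-=(0,2^mt).$$

**Lemma 4.** *Every admissible staircase of area at least $15\delta$ carries one of these patterns. The total number of marked cells is at most $440/\delta$.*

*Proof.* *Existence of a pattern.* Let α and β be the least values of $k_1$ and $k_2$ in $T(P)$. Define the *depth* of a type as $\min\{k_1-\alpha,k_2-\beta\}$. At most two types share a given depth and a given value of $|k|$. If every type of depth $m\ge2$ had $|k|>\ell+m/2$, then (2) would give
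$$\operatorname{vol}P\le8\delta+4\delta\sum_{m\ge2}2^{-m/2}<15\delta.$$
Hence some type k of depth $m\ge2$ has $|k|\le\ell+\lfloor m/2\rfloor$. Increase $k_1$ until equality holds, and put $(w,t)=2^{-k}$. Then $a+(w,t)\in P$, $2^mw\le2^{-\alpha}$ and $2^mt\le2^{-\beta}$. Thus P carries the pattern.

*Arms cannot cross.* Fix m, and write $U=2^mw$ and $V=2^mt$ for the arm lengths. Their product $A=UV$ depends only on m, and $A\ge2^{3m/2}\delta\ge8\delta$.

Consider two admissible staircases with corners $a,a'$ and arm lengths $(U,V)$, $(U',V')$. Suppose that $\Delta_1=a'_1-a_1\in(0,U)$ and $\Delta_2=a_2-a'_2\in(0,V')$. Depending on the order of the levels, Lemma 3 applies to $[a',a+(U,0)]$ or to $[a,a'+(0,V')]$. Therefore
$$(U-\Delta_1)\Delta_2<\delta\quad\text{or}\quad\Delta_1(V'-\Delta_2)<\delta.\tag{3}$$

*Marked cells in one block.* For each pattern, group the cells into blocks of size $U/2\times V/2$. Suppose that one block contains marked cells with indices $(i_1,i_2)$ and $(i_1+r,i_2-r)$, where $r\ge2$. The corresponding corners satisfy $w<\Delta_1<U/2$ and $t<\Delta_2<V/2$. Both products in (3) then exceed $2^{m-1}wt\ge\delta$, a contradiction.

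Each antidiagonal of a block thus has at most two marked cells. There are fewer than $2^m$ antidiagonals, so a block has at most $2^{m+1}$ marked cells.

*Number of occupied blocks.* Consider all patterns with the given m. From each block containing a marked cell, choose one corner a that causes a mark. Define its *zone* as
$$a+[U/2,3U/4]\times[V/2,3V/4].$$
The zone has area $A/16$. It lies in the unit square because both arms do.

Suppose that two zones meet and $U\ge4U'$, so that $V'\ge4V$. Then $\Delta_1\in[U/4,3U/4]$ and $\Delta_2\in[V'/4,3V'/4]$. Both products in (3) are at least $UV'/16\ge A/4>\delta$, a contradiction.

A given point therefore lies in zones of at most two patterns. For each pattern, the corners of these zones lie in one rectangle of size $U/4\times V/4$, which meets at most four blocks. No point lies in more than eight zones, so at most $128/A$ blocks are occupied.

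Summing over m bounds the number of marked cells by
$$\sum_{m\ge2}\frac{128\cdot2^{m+1}}{2^{3m/2}\delta}<\frac{440}\delta.\qquad\square$$

### 4.2. More Objectives

Put $\rho=\lceil d\log\ell\rceil$, $R=2^\rho$ and $E=R^{2d+2}$. Take any $k\in\mathbb N_0^d$ with $\ell\le|k|\le\ell+\rho$, and any partition of the coordinates into $J^+,J^-,J^0$ with $J^+$ and $J^-$ nonempty. Use the pattern
$$\sigma=\frac{2^{-k}}{2R},\qquad h^\pm_j=\begin{cases}2E\sigma_j,&j\in J^\pm,\\2\sigma_j,&j\in J^0,\\0,&j\in J^\mp.\end{cases}$$
There are $O(\ell^d)=O(R)$ patterns, and each satisfies $\prod_j\sigma_j\ge\delta/R^{2d+1}$.

**Lemma 5.** *For a constant C depending only on d, every admissible staircase of volume at least $C\delta\log^{d-1}\ell$ carries one of these patterns. The total number of marked cells is $O(1/\delta)$.*

*Proof.* *Existence of a pattern.* The types with $|k|>\ell+\rho$ contribute at most $\sum_{t>\ell+\rho}(t+1)^{d-1}2^{-t}=O(\delta)$ to (2). Group the other types into classes according to the vector $(\lfloor k_j/\rho\rfloor)_j$. One class contributes at most $2\rho^{d-1}\delta$. By choosing C large, we can therefore force any prescribed constant number of classes to occur.

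Put $r=2d+3$, and apply the Erdős–Szekeres theorem to one coordinate after another. This gives types $k^0,\dots,k^{2r}$ from distinct classes such that, for each j, the sequence $\lfloor k^0_j/\rho\rfloor,\dots,\lfloor k^{2r}_j/\rho\rfloor$ is strictly decreasing, strictly increasing or constant. Place j in $J^+$, $J^-$ or $J^0$, respectively, and let $k=k^r$. Then
$$k^{2r}_j<k_j-(2d+2)\rho\quad(j\in J^+),\qquad k^{2r}_j<k_j+\rho\quad(j\in J^0).$$
The same inequalities hold for $k^0$ with $J^-$ in place of $J^+$.

Since the classes are distinct, $J^+\cup J^-$ is nonempty. If $J^-$ were empty, we would have $|k^{2r}|<\ell$, contrary to (2). By symmetry, $J^+$ is nonempty too. The displayed inequalities give $h^+\leqq2^{-k^{2r}}$ and $h^-\leqq2^{-k^0}$, and clearly $\sigma\leqq2^{-k}$. Thus P carries the pattern.

*Number of marked cells.* Fix a pattern that has a marked cell. Let e be the vector with entries $1,-1,0$ on $J^+,J^-,J^0$. Suppose that the cells with indices i and $i+te$ are marked, where $2\le t<E$. Let $a,a'$ be the corresponding corners and $c,c'$ the levels.

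If $c\le c'$, consider the box $[a',a+h^+]$. Its sides exceed $E\sigma_j$ on $J^+$ and $\sigma_j$ elsewhere. Its volume thus exceeds $E\prod_j\sigma_j\ge\delta$, contrary to Lemma 3. If $c'\le c$, the box $[a,a'+h^-]$ gives the same contradiction.

Consequently, the sets $\{i+te:0\le t<E\}$, for marked i, cover each index at most twice. The arms fit in the cube, so $E\le1/\sigma_j$ on $J^+\cup J^-$. All these sets therefore lie in a box of at most $2^d/\prod_j\sigma_j$ indices. The number of marked cells is at most
$$\frac{2^{d+1}}{E\prod_j\sigma_j}\le\frac{2^{d+1}}{R\delta}.$$
Summing over the $O(R)$ patterns completes the proof. □

### 4.3. Correctness and Number of Calls

**Theorem 3.** *Algorithm 1 is correct. It makes $O(1/\varepsilon)$ calls for $p=3$, and $O(\varepsilon^{-1}(\log\log(1/\varepsilon))^{p-2})$ calls for fixed $p\ge4$.*

*Proof.* For $p=3$, let δ in chart $(i,s)$ be the largest power of two not exceeding $\varepsilon_s/15$. For $p\ge4$, use the bound $\varepsilon_s/(C(2\log\log(1/\varepsilon))^{d-1})$ instead. We may assume that ε is below a suitable constant. Then $\ell\ge2$ and $\log\ell\le2\log\log(1/\varepsilon)$.

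Let y be ε-robust and missed in round one. By Lemma 1, some $P_{i,s}(y)$ is admissible and has volume at least $\varepsilon_s$. By Lemma 4 or 5 it carries a pattern, so round two makes a call inside it. That call returns y.

Each active chart uses $O(1/\delta)$ calls. Summing over the charts gives the bounds. □

Step 3 needs no oracle. A cell is marked exactly when it contains a point a with two properties. First, $a+\sigma$ and $a+h^\pm$ lie in the cube. Second, every sample below one of these three points has smaller level than every sample above a. This depends only on the position of each $a_j$ among $O(|S|)$ thresholds. For fixed p, Step 3 therefore takes a number of operations polynomial in $1/\varepsilon$.

## 5. Lower Bounds for Adaptive Algorithms

In this section an algorithm may also make *box calls*. Given a bound β, a box call returns an arbitrary ND image $y<\beta$ or reports that none exists.

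Divide $[0,1)^d$ into $n^d$ equal cells, indexed by $v\in\{0,\dots,n-1\}^d$. A *ranking* is a numbering r of the cells by $1,\dots,n^d$ such that $v\leqq v'$ implies $r(v)\le r(v')$. With $\eta=1/(16n^{d+1})$, a ranking defines the instance $Y^r$ with images
$$y^v=\Big(\frac1{2-v_1/n},\dots,\frac1{2-v_d/n},\,1-\eta r(v)\Big).$$
These images are mutually nondominated.

Let x lie in the cube of side $1/(2n)$ concentric with cell w, and consider the weight $(2-x_1,\dots,2-x_d,1)$. The product $(2-x_j)y^v_j$ is at most $1-1/(8n)$ if $v_j\le w_j$, and exceeds one otherwise. At this weight, therefore,
$$y^v\text{ has value }y^v_p\text{ if }v\leqq w,\text{ and value greater than }1\text{ otherwise.}\tag{4}$$
For each w, these weights have measure at least $n^{-d}/C_1$, where $C_1=2^d/\gamma$.

**Lemma 6.** *Suppose that a correct algorithm makes at most N calls. For every ranking r, there is a set S of at most $2N$ cells with the following property. Let a be a cell and $c\in(0,n^d+1)$ a non-integer, such that no $v\in S$ satisfies $v\geqq a$ and $r(v)<c$. Then the cells in*
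$$\{w\geqq a:\text{no }v\in S\text{ satisfies }v\leqq w\text{ and }r(v)>c\}\tag{5}$$
*have total volume less than $C_1\varepsilon$.*

*Proof.* Run the algorithm on $Y^r$, and put the cell of each returned image into S.

Each unsuccessful box call certifies that no image is strictly below some β. So does each Tchebychev call: if its optimal value is θ, take $\beta_j=\theta/\lambda_j\in(0,\infty]$. For each such β, add to S the componentwise largest cell v with $y^v_j<\beta_j$ for all $j\le d$, if one exists. This *witness* satisfies $y^v_p\ge\beta_p$.

Given a and c, let $Y'$ consist of the returned images and
$$z=(y^a_1,\dots,y^a_d,1-\eta c).$$
The image z dominates $y^v$ only if $v\geqq a$ and $r(v)<c$, so all returned images are ND in $Y'$. If $z<\beta$ for a certified β, then its witness v exists and satisfies $v\geqq a$ and $z_p<y^v_p$. This gives $r(v)<c$, which is excluded.

All answers are thus valid for $Y'$. The run does not return z, so z is not ε-robust in $Y'$. However, (4) also applies to z with cell a. For every w in (5), it shows that z is the unique optimum on the weights associated with w. The volume bound follows. □

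**Theorem 4.** *For fixed $p\ge2$, $Q_p(\varepsilon)=\Omega(1/\varepsilon)$. For fixed $p\ge5$,*
$$Q_p(\varepsilon)=\Omega\left(\frac1\varepsilon\left(\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}\right)^{\lfloor (p-3)/2\rfloor}\right).$$
*Both bounds remain valid when box calls are allowed.*

*Proof.* Take $n=\lfloor(C_1\varepsilon)^{-1/d}\rfloor$ and any ranking. By (4), all $n^d$ images of $Y^r$ are ε-robust, which proves the first bound. The second is proved in the Appendix. □

In particular, $Q_3(\varepsilon)=\Theta(1/\varepsilon)$, whereas $W_3(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.

## 6. Conclusions

For three objectives, one can be certain of having seen every ε-robust image at a cost proportional to the largest possible number of such images. One round cannot achieve this, and two rounds can. For five or more objectives, no deterministic algorithm achieves it.

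For $p\ge4$, the exact order of $Q_p$ remains open. Our bounds place the exponent of $\log\log(1/\varepsilon)$ between $\lfloor (p-3)/2\rfloor$ and $p-2$. In particular, we do not know whether $O(1/\varepsilon)$ calls suffice for four objectives. The constants have not been optimized, and we make no claim about the practical performance of Algorithm 1.

## 7. Appendix: Proof of Theorem 4 for p ≥ 5

Let $\nu=\lfloor (p-3)/2\rfloor\ge1$ and $D=2\nu+1$, so that $D+1\le d$. Let $M=2^L$, where L is the largest integer with $M^{DM^D}\le1/\varepsilon$. Then $L=\Theta(\log\log(1/\varepsilon))$, and we assume that L is large. We construct a ranking for which every set S with the property in Lemma 6 has size $\Omega(\varepsilon^{-1}(L/\log L)^\nu)$.

### 7.1. The Ranking

For $u\in\{0,\dots,M-1\}^D$ and $i=1,\dots,\nu$, put $\xi_i(u)=u_{2i-1}+u_{2i}-M+2$. Define
$$G=\Big\{u:\ \xi_i(u)\ge1\text{ for all }i,\ \ (u_D+1)\prod_i\xi_i(u)\le M\Big\}.$$
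Let $G^-$ contain the indices with some $\xi_i\le0$, and let $G^+$ contain those outside $G^-\cup G$. Then $G^-$ is closed downward and $G^+$ is closed upward.

A given vector ξ arises from at most $M^{\nu+1}/\prod_i\xi_i$ elements of G. Summing over ξ gives
$$1\le|G|\le M^{\nu+1}(L+1)^\nu.\tag{6}$$

We build an ordered partition of $[0,1)^D$, starting from a single cube. In one step, split every cube of the partition into $M^D$ subcubes. Replace it by the following parts, in this order:

1. the subcubes indexed by $G^-$, in lexicographic order;
2. the union of the subcubes indexed by G, which we call a *gadget*;
3. the subcubes indexed by $G^+$, in lexicographic order.

Gadgets are never split again. By induction, if $x\leqq x'$, then the part of x is no later than the part of $x'$.

Perform $M^D$ steps. The gadgets then have total volume at least $1-(1-M^{-D})^{M^D}\ge1/2$. If σ is the side length of the subcubes of a gadget, then $\sigma^D\ge\varepsilon$ by the choice of L.

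The *tower* over a gadget is its product with $[0,1)^{d-D}$. Put
$$K=\lfloor L/(2\nu)\rfloor^\nu,\qquad B=4^{-\nu}KM^2/2.$$
For each tower, let τ be the least power of two with
$$B\sigma^D\tau\ge C_1\varepsilon.\tag{7}$$
Then $\tau<2C_1/B\le1/(2M)$. Divide the tower into *bricks* $(u,t)$, where $u\in G$ is the subcube and $t=\lfloor x_{D+1}/\tau\rfloor$. Each brick has volume $\sigma^D\tau$. Its *height* is
$$t-\varphi(u),\qquad\text{where }\ \varphi(u)=\Big\lfloor\frac M{L^\nu\prod_i\xi_i(u)}\Big\rfloor.$$
The height is nondecreasing in $(u,t)$.

Choose n so that all parts and bricks are resolved by the grid of Section 5. Order its cells first by part, then by height within a tower, and finally lexicographically. This is a ranking. Let S be the set given by Lemma 6.

### 7.2. Counting in One Tower

Fix a tower. An *anchor* is a brick $(\bar u,\bar t)$ with $\bar u_D=0$, $\bar t<1/(2\tau)$, and
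$$\xi_i(\bar u)=1,\qquad M/4\le\bar u_{2i}<3M/4\qquad(i=1,\dots,\nu).$$
There are $A=(M/2)^\nu/(2\tau)$ anchors.

Each anchor has K *pieces*, one for each $k\in\{1,\dots,\lfloor L/(2\nu)\rfloor\}^\nu$. With $H=M2^{-|k|}$, the piece consists of all $(u,t)$ with
$$0\le u_l-\bar u_l<2^{k_i}\ \ (l\in\{2i-1,2i\}),\qquad0\le u_D<2^{-\nu}H,\qquad0\le t-\bar t<H.$$
These indices are in range because $2^{k_i}\le M/4$ and $H\le1/(2\tau)$. Moreover, $1\le\xi_i(u)<2^{k_i+1}$, so $u\in G$. Thus the piece lies in the tower.

A piece has $2^{-\nu}M^2$ bricks. Of these, $4^{-\nu}M^2$ satisfy $u_{2i}-\bar u_{2i}\ge2^{k_i-1}$ for all i, and these subsets are disjoint for different k. Hence any $K/2$ or more pieces of one anchor cover at least B bricks.

A brick *kills* an anchor if it is componentwise at least the anchor and has height less than $\bar t$. A brick *cuts* a piece of that anchor if it is componentwise at most some brick of the piece and has height at least $\bar t$.

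*Claim 1. Every anchor is killed by a brick meeting S, or more than half of its pieces are cut by such bricks.*

Let a be the lowest cell of the anchor. Choose c so that the cells of rank below c are those of earlier parts and those of this tower with height less than $\bar t$.

A cell $v\geqq a$ cannot belong to an earlier part. So if $r(v)<c$, its brick kills the anchor. Similarly, a cell v below a cell of a piece cannot belong to a later part. So if $r(v)>c$, its brick cuts the piece.

If the claim failed, Lemma 6 would apply to a and c, and the set (5) would contain at least B bricks. This contradicts (7).

*Claim 2. A brick kills at most $M/L^\nu$ anchors.*

Suppose that $(u,t)$ kills $(\bar u,\bar t)$. Then $M-1-u_{2i-1}\le\bar u_{2i}\le u_{2i}$, which leaves at most $\xi_i(u)$ choices for each i. Also $t-\varphi(u)<\bar t\le t$, which leaves at most $\varphi(u)$ choices. The product of these numbers is at most $M/L^\nu$.

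*Claim 3. A brick cuts $O(M\log^\nu L)$ pieces, counted over all anchors.*

Suppose that $(u,t)$ cuts piece k of $(\bar u,\bar t)$. Then $\xi_i(u)<2^{k_i+1}$ and $\varphi(u)\le t-\bar t\le H-1$. The latter gives $M/(L^\nu\prod_i\xi_i(u))<H$. Thus the ratios $2^{k_i}/\xi_i(u)$ all exceed $1/2$ and have product less than $L^\nu$. This leaves $O(\log L)$ values for each $k_i$.

For fixed k, we have
$$u_{2i}-2^{k_i}<\bar u_{2i}<M-1-u_{2i-1}+2^{k_i},\qquad t-H<\bar t\le t.$$
Since $\xi_i(u)\ge1$, at most $H\prod_i2^{k_i+1}=2^\nu M$ anchors qualify. This proves the claim.

Now suppose that the tower contains s cells of S. By Claims 2 and 3, their bricks kill at most $sM/L^\nu$ anchors, and they cut more than half of the pieces of $O(sM\log^\nu L/K)$ anchors. By Claim 1, these two groups include all A anchors. Since $K=\Theta(L^\nu)$,
$$s=\Omega\Big(\frac AM\Big(\frac L{\log L}\Big)^\nu\Big).$$

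Minimality of τ gives $1/\tau>B\sigma^D/(2C_1\varepsilon)$. Together with (6), this yields
$$\frac AM=\Omega\Big(\frac{M^{\nu+1}L^\nu\sigma^D}\varepsilon\Big)=\Omega\Big(\frac{|G|\sigma^D}\varepsilon\Big).$$
Here $|G|\sigma^D$ is the volume of the tower. The towers are disjoint and have total volume at least $1/2$. Summing over them gives
$$2N\ge|S|=\Omega\big(\varepsilon^{-1}(L/\log L)^\nu\big).\qquad\square$$
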